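\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear]{natbib}

\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{nb}{Remark}

\begin{document}

\title{On the Identifiability of the Sources of Dependence in Spike Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependence between interspike intervals can be produced by the neuron or by its input.
Dependence between neurons can be produced by synapses or by a common input.
We prove that spike times alone separate these causes. For a stable network of
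integrate-and-fire neurons with linear subthreshold dynamics, driven by an unobserved
colored Gaussian input, the law of the spike trains determines every after-potential,
every postsynaptic potential and the whole spectral density matrix of the input.
No parametric form, known stimulus, weak coupling or separation of time scales is
required, and the conclusion survives bounded perturbations of the firing rule.
Under a short memory condition the thresholds are determined as well, and on compact
classes all these quantities can be estimated consistently from one stationary record.
The results are applied to the stochastic two-compartment model.

\medskip
\noindent\textit{Keywords:} Dependent ISIs; Common input; Non parametric identifiability;
Integrate-and-fire networks.
\end{abstract}

\section{Introduction}

Successive interspike intervals (ISIs) are often dependent. \citet{BPS} describe this
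dependence through the conditional firing rate, for which they give a non parametric
estimator when the ISIs are Markov, stationary and ergodic. They apply it to a
two-compartment neuron \citep{Lansky,BenSac}, whose memory resides in the dendrite, and
to a cortical cell injected with a colored current \citep{Rauch}. For the cell they point
out that the dependence could originate in the current as well as in the dynamics of the
neuron. It is natural to ask whether the spike train contains the information needed to
tell these causes apart.

For several neurons the same question becomes the classical problem of distinguishing
synaptic connections from unobserved common input \citep{Perkel}. The answer can be
negative. \citet{Hawkes} found a self-exciting process and an externally driven one with
the same second order properties. \citet{Petrillo} shows that a linear Hawkes process with
exponential kernel has exactly the law of a Cox process. In linear rate models with
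Gaussian input the confounding is complete (Example~\ref{linear} below).

The positive results known to us restrict the model or use additional information.
\citet{Vilela} study when the rate and the coefficient of variation determine the two
parameters of a white noise input to a given neuron. Weak noise expansions describe the
serial correlations caused by adaptation, by colored noise, and by both
\citep{SL,SDL,Ramlow}. The fluctuation-dissipation relations of \citet{Lindner} involve
the noise spectrum, but also the membrane potential and the response to a stimulus.
For networks, \citet{Nykamp} separates connections from common input by means of a known
stimulus, and \citet{Platkiewicz} rely on a separation of time scales. Likelihood methods
specify a model for the hidden input \citep{Kulkarni,Ladenbauer}. We know of no earlier
theorem that identifies the internal kernels and the input spectrum when both are unknown
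functions, even for a single integrate-and-fire neuron.

Our aim is to prove such a theorem. We work with the spike response model
\citep{Gerstner}, which contains the leaky integrate-and-fire neuron and its extensions
with passive dendrites, spike-triggered adaptation and current-based synapses. We show
that the law of the spike trains determines both the kernels and the input. The ISIs need
not be Markov, stationary or ergodic.

The proof looks at rare periods of fast firing interrupted by one brief pause. It is
therefore an instance of what econometricians call identification at infinity
\citep{Chamberlain}. The idea that an occasionally binding constraint can identify an
otherwise unidentified linear system appears, for a parametric model, in
\citet{Mavroeidis}. Our tools are classical: Gaussian isoperimetry \citep{Borell} and
the reflection formula of \citet{Skorokhod}.

Section~\ref{S2} defines the model and Section~\ref{S3} states the identification theorem.
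Section~\ref{S4} derives a consistent estimator, and Section~\ref{S5} treats the
two-compartment neuron. The proofs are collected in the Appendices.

\section{Definition of the model}
\label{S2}

Consider $p\ge1$ neurons. Their spike trains form a vector $N=(N_1,\dots,N_p)$ of simple
point processes on $\R$. The vector of membrane potentials is
\begin{equation}
\label{model}
V(t)=X(t)-\int_{(-\infty,t]}\eta(t-s)\,N(ds).
\end{equation}
The \emph{input} $X$ is the potential that the external currents would produce in the
absence of spikes. It is not observed, and its components may be correlated. The
\emph{kernel} $\eta$ is a real $p\times p$ matrix function which vanishes for $t<0$.
Thus $-\eta_{jj}$ is the after-potential of neuron $j$, and $-\eta_{jl}$ is the
postsynaptic potential evoked in neuron $j$ by neuron $l$. The entries may have either sign.

The origin and the unit of each potential cannot be read from spike times. We fix them by
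requiring $\e X=0$ and $\eta(0)=I$. A spike then lowers the potential of its own neuron by
one unit and acts continuously on the others. The \emph{firing rule} with thresholds
$\theta\in\R^p$ is
\begin{equation}
\label{rule}
V_j(t)\le\theta_j\ \text{ for all } t,\qquad
V_j(t-)=\theta_j\ \text{ at every spike of neuron } j.
\end{equation}
The mean input is absorbed in $\theta$. Most of our argument needs only the
\emph{loose firing rule}: for some constant $K$,
\begin{equation}
\label{loose}
V_j(t)\le K\ \text{ for all } t,\qquad
V_j(t)\ge -K\ \text{ at every spike of neuron } j.
\end{equation}
Clearly \eqref{rule} implies \eqref{loose}.

We write $\hat f(\omega)=\int e^{-\ii\omega t}f(t)\,dt$, and we define the spectral density
matrix $S$ of the input by
$\e[X(t)X(0)^\top]=(2\pi)^{-1}\int e^{\ii\omega t}S(\omega)\,d\omega$.

\begin{example}[Leaky integrate-and-fire networks]
\label{lif}
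Let
\[
dV_j=\Big(-\alpha_jV_j+I_j+\sum_l\kappa_{jl}*N_l\Big)dt-dN_j,\qquad \alpha_j>0.
\]
Here the $I_j$ are external currents, $\kappa_{jj}$ is an adaptation current and the other
$\kappa_{jl}$ are synaptic currents, possibly delayed. This is \eqref{model} with
$\hat\eta=\operatorname{diag}(\alpha_j+\ii\omega)^{-1}(I-\hat\kappa)$.
For $j\ne l$ we have $\eta_{jl}\equiv0$ exactly when $\kappa_{jl}=0$ almost everywhere.
Hence $\eta$ determines the graph of the connections.
\end{example}

\begin{example}[The linear rate approximation]
\label{linear}
When all neurons fire fast, $V$ stays near $\theta$. If we replace \eqref{rule} by
$V\equiv\theta$, the firing rate becomes a constant plus the process $Z$ that solves
$\eta*Z=X$. Its spectral density is
\begin{equation}
\label{F}
F=\hat\eta^{-1}\,S\,(\hat\eta^{*})^{-1}.
\end{equation}
With Gaussian input, the law of the rates depends on $(\eta,S)$ only through $F$ and the
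mean. Any other invertible kernel gives the same law after a suitable change of $S$ and
$\theta$. In this approximation, therefore, nothing can be learned about $\eta$.
\end{example}

\section{Identification of the kernels and of the input}
\label{S3}

We call $(X,N)$ a \emph{network} if it obeys one of the two firing rules almost surely and
satisfies the following hypotheses.
\begin{enumerate}
\item[h1.] The kernel $\eta$ is absolutely continuous on $[0,\infty)$ and $\eta(0)=I$.
Both $\eta$ and $\eta'$ are integrable there, and $\eta'$ has bounded variation.
\item[h2.] We have $\det\int_0^\infty e^{-st}\eta(t)\,dt\ne0$ whenever
$\operatorname{Re}s\ge0$.
\item[h3.] The input $X$ is a centered stationary Gaussian process with $C^1$ paths. It has
a spectral density with $S(\omega)\ge c(1+\omega^2)^{-q}I$ for some $c,q>0$.
\item[h4.] We have $\sup_t\e N_j(t,t+1]<\infty$ for every $j$. For every $t$, the past
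$N_{\le t}$ of the spike trains is conditionally independent of $X$ given the past
$X_{\le t}$ of the input.
\end{enumerate}
Hypothesis h2 is the stability of the linear approximation. In Example~\ref{lif} it holds,
for instance, if the matrix $(\|\kappa_{jl}\|_{L^1})$ has spectral radius less than one.
Hypothesis h3 says that the input current is continuous and has some power at every
frequency, as an Ornstein--Uhlenbeck current does. The second part of h4 says that the
neurons do not anticipate their input.

For the thresholds only, we use a short memory condition.
\begin{enumerate}
\item[h5.] The integrals $\int t|\eta|\,dt$, $\int t|\eta'|\,dt$ and $\int t\,|d\eta'|$
are finite. Moreover $(1+\omega^2)S(\omega)$ is bounded and $S(\omega)-S(0)=O(|\omega|)$.
\end{enumerate}

\begin{theo}
\label{main}
Let $(X,N)$ and $(\tilde X,\tilde N)$ be networks with kernels $\eta,\tilde\eta$ and input
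spectra $S,\tilde S$. Suppose that $N$ and $\tilde N$ have the same law.
\begin{enumerate}
\item[(a)] If both obey the loose firing rule \eqref{loose}, then $\eta=\tilde\eta$ and
$S=\tilde S$ almost everywhere.
\item[(b)] If both obey the firing rule \eqref{rule} and h5 holds, then also
$\theta=\tilde\theta$.
\end{enumerate}
\end{theo}

The proof is given in Appendices~\ref{AB} and~\ref{AC}. Its outline is as follows.
Periods in which all neurons fire fast reveal the matrix $F$ of Example~\ref{linear}.
Suppose now that one neuron pauses briefly during such a period. Its potential leaves the
threshold, and the linear approximation fails. The Gaussian cost of the input that produces
this pause depends on the corresponding column of $\hat\eta^{-1}$. Comparing costs to
fourth order in the length of the pause identifies that column, except in one case, which
is settled at fifth order.

\begin{nb}
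The loose rule makes part (a) robust. One may add to the potentials any unknown continuous
term bounded by a constant, provided h4 still holds. Examples are a non stationary stimulus,
a fluctuating threshold and a bounded non Gaussian noise. Another is the postsynaptic effect
of finitely many unrecorded neurons with an absolute refractory period, even if these are
driven by the recorded ones. The added terms may differ between the two networks.
\end{nb}

\section{Estimation from a single record}
\label{S4}

In this section $(X,N)$ is jointly stationary and obeys \eqref{rule}. Let $\Theta$ be a set
of parameters $\vartheta=(\eta,S,\theta)$ satisfying h1--h3 and h5, with common constants
$c,q$. We assume that $\Theta$ is compact for the distance
\[
\|\eta-\tilde\eta\|_{L^1}+\|\eta'-\tilde\eta'\|_{L^1}
+\int(1+\omega^2)|S-\tilde S|\,d\omega+|\theta-\tilde\theta|.
\]
It may be infinite dimensional.

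We use the minimum distance method \citep{Wolfowitz}. Given the spikes in $[0,T]$, let
$\hat\lambda_T$ be their total number divided by $T$. Let $\hat Q_T$ be the law of this
record seen from a time origin chosen uniformly in $[0,T]$. Laws of spike trains are compared
by a distance $\pi$ which metrizes weak convergence for the vague topology.

Let $\mathcal G$ be the set of triples $(\vartheta,Q,\lambda)$ such that some stationary
network with parameter $\vartheta\in\Theta$ has spike train law $Q$ and total firing rate
$\lambda$. Fix a dense sequence $(\vartheta_m,Q_m,\lambda_m)$ in $\mathcal G$. We set
$\hat\vartheta_T=\vartheta_m$, where $m$ is the first index at which
\begin{equation}
\label{contrast}
\pi(Q_m,\hat Q_T)+|\lambda_m-\hat\lambda_T|
\end{equation}
is within $1/T$ of its infimum.

\begin{theo}
\label{cons}
For every stationary network with parameter $\vartheta\in\Theta$,
\[
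\lim_{T\to\infty}\hat\vartheta_T=\vartheta\qquad\text{a.s.}
\]
\end{theo}

The proof is in Appendix~\ref{AD}. Taking for $\Theta$ a set of two points shows that any two
different parameters can be told apart from one long record.

\begin{nb}
\citet{BPS} stress that ergodicity cannot be checked on a single record.
Theorem~\ref{cons} does not need it. A network may have several stationary regimes, and each
of them determines the parameter.
\end{nb}

\section{Application to the two-compartment model}
\label{S5}

In the model of \citet{Lansky}, with the threshold as unit of potential, the dendritic and
somatic potentials satisfy
\begin{align*}
dY_1&=\{-\alpha Y_1+\alpha_r(Y_2-Y_1)+\mu\}\,dt+\sigma\,dB,\\
dY_2&=\{-\alpha Y_2+\alpha_r(Y_1-Y_2)\}\,dt-dN.
\end{align*}
Here $\alpha,\alpha_r,\sigma>0$, $B$ is a Brownian motion, and a spike occurs when $Y_2$
reaches $1$. Put $\beta=\alpha+2\alpha_r$. In a stationary regime, variation of constants
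gives \eqref{model} and \eqref{rule} with
\[
\eta(t)=\frac{e^{-\alpha t}+e^{-\beta t}}2,\qquad
S(\omega)=\frac{\sigma^2\alpha_r^2}{(\omega^2+\alpha^2)(\omega^2+\beta^2)},\qquad
\theta=1-\frac{\mu\alpha_r}{\alpha\beta}.
\]
The only zero of the Laplace transform of $\eta$ is $-\gamma$, where
$\gamma=\alpha+\alpha_r$. Hence h1--h3 and h5 hold. A stationary network with these
parameters exists by Remark~\ref{exist}. Since $\eta$ determines $\alpha$ and $\beta$ and is
not a single exponential, Theorem~\ref{main} gives the following.

\begin{coro}
The law of the stationary spike train determines $(\alpha,\alpha_r,\mu,\sigma)$.
No one-compartment leaky integrate-and-fire neuron without adaptation has this law,
whatever its Gaussian input satisfying h3.
\end{coro}

For this model $F(\omega)=\sigma^2\alpha_r^2/(\omega^2+\gamma^2)$. A one-compartment neuron
driven by an Ornstein--Uhlenbeck current with this spectrum has the same $F$. If its leakage
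constant is $\gamma$, the two neurons form the exceptional case mentioned in
Section~\ref{S3}. Thus the two mechanisms considered by \citet{BPS}, a dendrite and a colored
current, are the ones that require the fifth order term.

\section{Conclusions}

For stable integrate-and-fire networks with colored Gaussian input, the internal and the
external sources of dependence can be separated from spike times alone. The confounding seen
in the linear rate approximation is created by the approximation: the threshold removes it.

The results concern what is determined in principle. We obtain no rate of convergence, and
the estimator is not designed to be computed efficiently. Because the proof uses arbitrarily
fast firing, it does not cover an absolute refractory period in the recorded neurons. It also
does not cover white noise injected directly into the spiking compartment. These cases, and
the length of record needed for a given accuracy, remain open.

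\appendix

\section{Volterra resolvents and Gaussian shifts}
\label{AA}

We recall the classical results that we use and fix some notation. Below, $C$ denotes a
constant that may change from line to line, and $e_j$ is the $j$th coordinate vector.
Inequalities between vectors are componentwise.

\paragraph{The inverse of the kernel.}
Let $g$ be an integrable matrix function on $[0,\infty)$ such that
$I+\int_0^\infty e^{-st}g(t)\,dt$ is invertible for $\operatorname{Re}s\ge0$. The
Paley--Wiener theorem \citep[Chapter 2, Theorem 4.1]{GLS} states that $\delta_0I+g$ has a
two-sided convolution inverse $\delta_0I+r$ with $r\in L^1[0,\infty)$.

By h2 this applies to $g=\eta+\eta'$. Since $r=-g-g*r$, the function $r$ has bounded
variation on $\R$. Therefore convolution with $\eta$ has the inverse
\begin{equation}
\label{D}
Df=f'+k*f,
\end{equation}
where $k=\delta_0I+r\,dt+dr$ is a finite matrix measure on $[0,\infty)$. The measure $k$
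determines $\eta$.

\paragraph{Cameron--Martin spaces.}
The Cameron--Martin space $H_S$ of $X$ consists of the inverse Fourier transforms $h$, with
values in $\R^p$, for which
\[
\|h\|_S^2=\frac1{2\pi}\int\hat h^*S^{-1}\hat h\,d\omega<\infty .
\]
By h3, $(1+\omega^2)S$ is integrable. The Cauchy--Schwarz inequality then gives
$h\in C^1$ and $\sup(|h|+|h'|)\le C\|h\|_S$. Hence every sequence in a closed ball of $H_S$
has a subsequence converging weakly and locally uniformly to an element of that ball.

The process $Z=DX$ has the integrable spectral density $F$ of \eqref{F}, and $D$ is an
isometry from $H_S$ onto $H_F$. For $y\in H_F$,
\begin{equation}
\label{rkhs}
|y_j(t)-y_j(s)|^2\le\|y\|_F^2\;\e\big(Z_j(t)-Z_j(s)\big)^2 .
\end{equation}

Let $\A$ be the space of smooth functions $\R\to\R^p$ whose derivatives of all orders
$\ge0$ are square integrable. Both $S^{-1}$ and $F^{-1}$ are $O((1+\omega^2)^q)$. So $\A$
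is contained in $H_S$ and in $H_F$, and both norms are dominated by a Sobolev norm.
Convolution with a finite measure preserves $\A$.

\paragraph{Shifts and isoperimetry.}
For $h\in H_S$ let $G_h$ be the variable in the closed linear span of $X$ with
$\e[G_hX(t)]=h(t)$. Its variance is $\|h\|_S^2$. The Cameron--Martin theorem
\citep{Bogachev} states that under
\[
d\p_h=\exp\big(G_h-\tfrac12\|h\|_S^2\big)\,d\p
\]
the process $X-h$ has the original law of $X$. This change of measure does not alter
conditional laws given $X$. By h4 it follows that, if $h=0$ on $(-\infty,t_0]$, then
\begin{equation}
\label{causal}
(X-h,N_{\le t_0})\text{ under }\p_h\quad\text{has the law of}\quad
(X,N_{\le t_0})\text{ under }\p.
\end{equation}
In the proof of Theorem~\ref{main}, the conditional independence in h4 is used only through
\eqref{causal}, and only for $h\in\A$.

Finally, let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric
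inequality \citep{Borell} states that, for a compact set $B$ of continuous paths,
\begin{equation}
\label{borell}
\p\big(X\in B+\{h:\|h\|_S\le r\}\big)\ge\Phi\big(\Phi^{-1}(\p(X\in B))+r\big).
\end{equation}

\section{Proof of Theorem \ref{main}(a)}
\label{AB}

Objects that belong to the second network carry a tilde. The hypotheses are symmetric, so
each statement below also holds with the two networks exchanged. We need four lemmas. The
first says that a spike train produced by one network can be produced by the other at no
greater Gaussian cost.

\begin{lemma}
\label{transfer}
Let $h\in\A$ vanish on $(-\infty,t_0]$. Let $B$ and $\tilde B$ be Borel sets with
$\p((X,N_{\le t_0})\in B)>1/2$ and $\p(\tilde X\in\tilde B)>1/2$. Then there are a spike
train $n$, paths $x,\tilde x$ and a function $\tilde h\in H_{\tilde S}$ such that
\[
(x,n_{\le t_0})\in B,\qquad \tilde x\in\tilde B,\qquad
\|\tilde h\|_{\tilde S}\le\|h\|_S ,
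\]
and $n$ obeys both the firing rule of the first network with input $x+h$ and that of the
second with input $\tilde x+\tilde h$.
\end{lemma}

\begin{proof}
Since the spike trains have the same law, we can realize both networks on one probability
space with $N=\tilde N$. By inner regularity we may take $\tilde B$ compact. Put $r=\|h\|_S$.

By \eqref{causal}, the event $E=\{(X-h,N_{\le t_0})\in B\}$ has $\p_h(E)>1/2$. For $r>0$ we
have $\p_h(G_h\ge r^2)=1/2$, so the Neyman--Pearson lemma gives
\[
\p(E)\ge\p(G_h\ge r^2)=1-\Phi(r).
\]
The bound $\p(E)\ge1-\Phi(r)$ is trivial for $r=0$. By \eqref{borell}, the event
$\tilde X\in\tilde B+\{\tilde h:\|\tilde h\|_{\tilde S}\le r\}$ has probability greater than
$\Phi(r)$. The two events therefore intersect with positive probability. Choose a sample
point in the intersection at which both firing rules hold.
\end{proof}

Applying Lemma~\ref{transfer} to large multiples of $h$ removes the noise. In the next lemma
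$\ell$ plays the role of a firing rate, and $w$ that of the distance of the potential below
threshold.

\begin{lemma}
\label{fluid}
Let $z\in\A$, and let $w\colon\R\to[0,\infty)^p$ be Lipschitz with compact support. Suppose
that $\ell=z+Dw$ satisfies $\ell\ge0$ and $\ell_jw_j=0$ a.e.\ for every $j$. Then there are
$\tilde z\in H_{\tilde F}$ and a bounded Lipschitz function $\tilde w\ge0$ such that
\[
\ell=\tilde z+\tilde D\tilde w,\qquad
\ell_j\tilde w_j=0\ \text{ a.e.\ for every } j,\qquad
\|\tilde z\|_{\tilde F}\le\|z\|_F .
\]
\end{lemma}

\begin{proof}
Assume first that $z$ and $w$ vanish on $(-\infty,t_0]$, and put $h=\eta*z$. By h1 and h4,
the contributions of the spikes up to $t_0$, namely $\eta*N_{\le t_0}$ and
$\tilde\eta*N_{\le t_0}$, have integrable suprema on bounded intervals. So we can choose $B$
and $\tilde B$ on which these two functions, $x$ and $\tilde x$ are uniformly bounded on
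each bounded subinterval of $[t_0,\infty)$.

Apply Lemma~\ref{transfer} to $Rh$, $R=1,2,\dots$, with these fixed sets. We obtain $n_R$ and
$\tilde h_R$. Set $L_R(t)=n_R(t_0,t]/R$ for $t\ge t_0$, and $L_R=0$ before $t_0$.
Integration by parts shows that the two potentials satisfy
\begin{align}
v_R/R&=h-L_R-\eta'*L_R+O(1/R),\label{v1}\\
\tilde v_R/R&=\tilde h_R/R-L_R-\tilde\eta'*L_R+O(1/R),\label{v2}
\end{align}
locally uniformly on $[t_0,\infty)$.

By \eqref{loose} and \eqref{v1}, $L_{R,j}\ge(h-\eta'*L_R)_j-O(1/R)$, with equality up to
$O(1/R)$ at the spikes of neuron $j$. Since $L_{R,j}$ increases only at those spikes,
\[
L_{R,j}(t)=\sup_{t_0\le s\le t}\big[(h-\eta'*L_R)_j(s)\big]^++O(1/R).
\]
The function $L(t)=\int_{-\infty}^t\ell$ satisfies the same equation without error term.
Indeed $L=h-\eta'*L+w$, with $w\ge0$ and $w_j=0$ on the support of $dL_j$. As $\eta'$ is
bounded, Gronwall's lemma gives $L_R\to L$ locally uniformly.

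Along a subsequence, $\tilde h_R/R$ converges locally uniformly to some $\tilde h$ with
$\|\tilde h\|_{\tilde S}\le\|h\|_S=\|z\|_F$. By \eqref{v2},
$\tilde v_R/R\to\tilde h-\tilde\eta*\ell$. Every point of the support of $dL_j$ is a limit
of spikes of $n_{R,j}$. So \eqref{loose} for the second network yields
\begin{equation}
\label{obst}
\tilde h_j\le(\tilde\eta*\ell)_j\ \text{ on }[t_0,\infty),\quad
\text{with equality on the support of }\ell_j\,dt.
\end{equation}

Now let $z$ be general. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$, and put $\chi_m=\chi(\cdot+m)$. For large $m$ we
have $\chi_m\ell=\chi_mz+Dw$, so the first part applies with $t_0=-m$. Moreover
$\chi_mz\to z$ in every Sobolev norm, and
$\tilde\eta*(\chi_m\ell)\to\tilde\eta*\ell$ pointwise because $\ell$ is bounded. Passing
again to a subsequence, we get $\tilde h$ with $\|\tilde h\|_{\tilde S}\le\|z\|_F$ for which
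\eqref{obst} holds on all of $\R$. Take $\tilde w=\tilde\eta*\ell-\tilde h$ and
$\tilde z=\tilde D\tilde h$.
\end{proof}

\begin{lemma}
\label{sameF}
We have $F=\tilde F$ almost everywhere.
\end{lemma}

\begin{proof}
Let $z\in\A$ have strictly positive components, and apply Lemma~\ref{fluid} with $w=0$.
Then $\tilde w=0$ and $\tilde z=z$, so $\|z\|_{\tilde F}\le\|z\|_F$. By symmetry equality
holds. For $u\in C_c^\infty$ the same is true of $z+su$ when $|s|$ is small. Comparing the
coefficients of $s^2$ gives $\|u\|_{\tilde F}=\|u\|_F$.

By polarization the two inner products agree on $C_c^\infty$. Apply this to $\varphi e_j$
and all translates of $\varphi e_l$, where $\varphi\ne0$ is a scalar test function. It
follows that $|\hat\varphi|^2(F^{-1}-\tilde F^{-1})_{jl}=0$ a.e., and $\hat\varphi$ has
only isolated zeros.
\end{proof}

We now let a single neuron pause. Fix its index $j$. For $z\in\A$ let $Mz\in\A$ be the
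function with Fourier transform $F^{-1}\hat z$, and put
\begin{equation}
\label{nu}
\nu_z(t)=-(Mz)_j'(t)+\sum_l\int(Mz)_l(t+s)\,k_{lj}(ds).
\end{equation}
Define $\tilde\nu_z$ in the same way with $\tilde k$. These functions are smooth with bounded
derivatives. For every scalar Lipschitz function $f$ with compact support,
\begin{equation}
\label{adj}
\int Mz\cdot D(fe_j)\,dt=\int\nu_zf\,dt,\qquad
\int Mz\cdot\tilde D(fe_j)\,dt=\int\tilde\nu_zf\,dt .
\end{equation}

Let $|k|$ be the sum of the variation measures of the entries of $k$, and set
\[
\rho(t)=\int e^{1-(t-s)^2}\,(\delta_0+|k|+|\tilde k|)(ds).
\]
The function $\rho$ is strictly positive and belongs to every $L^2$ Sobolev space. If $f$ is
supported in $[-1,1]$, then
\begin{equation}
\label{dom}
|k_{lj}*f|+|\tilde k_{lj}*f|\le\rho\,\sup|f| .
\end{equation}
Let $\C$ be the set of $z\in\A$ such that, for some $c_z>0$,
\[
z_j(0)=0,\qquad z_j(t)\ge c_z\min(t^2,1)\rho(t),\qquad z_l\ge c_z\rho\quad(l\ne j).
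\]
This set is not empty: take $z_j=(1-e^{-t^2})\rho$ and $z_l=\rho$. Every $z\in\C$ has
$z_j'(0)=0$ and $z_j''(0)>0$.

\begin{lemma}
\label{gap}
For every $z\in\C$ we have $\tilde\nu_z(0)=\nu_z(0)$. If this common value is zero, then also
$\tilde\nu_z'(0)=\nu_z'(0)$.
\end{lemma}

\begin{proof}
Normalize $z$ so that $z_j''(0)=2$, and let $\eps>0$ be small. We use the following estimate.
Suppose that a Lipschitz function $f$ vanishes on $(-\infty,-\eps]$ and that
$f'+k_{jj}*f=g$ a.e.\ on $[-\eps,t]$, where $t\le3\eps$. Integrating, and absorbing the
convolution term, gives
\begin{equation}
\label{volt}
\sup_{[-\eps,t]}|f|\le8\eps\sup_{[-\eps,t]}|g| .
\end{equation}
The same holds with $\tilde k_{jj}$.

\emph{Step 1: construction of the pause.}
Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ near $0$. Put
\[
z^\eps=z-z_j(-\eps)\,\psi\,e_j .
\]
Then $z^\eps_j(\eps s)=\eps^2(s^2-1)+O(\eps^3)$ for $s\in[-1,3]$. Let the scalar function
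$w$ vanish on $(-\infty,-\eps]$ and solve
\[
w'+k_{jj}*w=-z_j^\eps\qquad\text{on }[-\eps,3\eps].
\]
It exists by the contraction principle. By \eqref{volt}, $w=O(\eps^3)$, and hence
\begin{equation}
\label{profile}
w(\eps s)=\tfrac13\eps^3(s+1)^2(2-s)+O(\eps^4),\qquad s\in[-1,3].
\end{equation}
On $(-\eps,0]$ the function $-z_j^\eps$ is positive and increasing, so \eqref{volt} gives
$w'\ge(1-C\eps)(-z_j^\eps)>0$ there. Together with \eqref{profile}, this shows that $w$ is
positive on an interval $J=(-\eps,t_\eps)$ and vanishes at $t_\eps=2\eps+O(\eps^2)$.
Redefine $w$ to be zero outside $J$. By \eqref{profile},
\begin{equation}
\label{moments}
\int w\,dt=\tfrac94\eps^4+O(\eps^5),\qquad \int t\,w\,dt=\tfrac95\eps^5+O(\eps^6).
\end{equation}

Let $\ell=z^\eps+D(we_j)$. By construction $\ell_j=0$ on $J$. Since $z_j$ is strictly convex
near $0$ and $z\in\C$, we have $\ell_j=z_j^\eps>0$ on $(-\infty,-\eps)$. For the same reason
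$z_j^\eps\ge c'\eps^2\rho$ on $(t_\eps,\infty)$, with $c'>0$ independent of $\eps$. By
\eqref{dom},
\[
\ell_j\ge(c'\eps^2-C\eps^3)\rho>0\ \text{ on }(t_\eps,\infty),\qquad
\ell_l\ge(c_z-C\eps^3)\rho>0\ \text{ on }\R\quad(l\ne j).
\]

\emph{Step 2: comparison of costs.}
Lemma~\ref{fluid} applies to $z^\eps$ and $we_j$. In view of the positivity just proved and
of Lemma~\ref{sameF}, it gives
\[
\ell=\tilde z+\tilde D(\tilde we_j),\qquad \|\tilde z\|_F\le\|z^\eps\|_F,
\]
where the scalar Lipschitz function $\tilde w$ vanishes outside $J$. The difference
\[
y=\tilde z-z^\eps=D(we_j)-\tilde D(\tilde we_j)
\]
belongs to $H_F\cap L^2$ and vanishes on $(-\infty,-\eps]$. Expand
$\|z^\eps+y\|_F^2\le\|z^\eps\|_F^2$, and use Parseval's identity and \eqref{adj}. This gives
\begin{equation}
\label{cost}
\tfrac12\|y\|_F^2\le\int(\tilde\nu_{z^\eps}-\nu_{z^\eps})\,w\,dt
+\int_J\tilde\nu_{z^\eps}\,(\tilde w-w)\,dt .
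\end{equation}

Put
\[
m_\eps=\sup_J|\tilde\nu_{z^\eps}|,\qquad
\tau_\eps^2=\sup_{0\le s\le4\eps}\e\big(Z_j(s)-Z_j(0)\big)^2 .
\]
Then $m_\eps$ is bounded, and $\tau_\eps\to0$ because $F$ is integrable. By \eqref{rkhs},
$|y_j|\le\tau_\eps\|y\|_F$ on $J$. Also
\[
(\tilde w-w)'+\tilde k_{jj}*(\tilde w-w)=-y_j-(\tilde k_{jj}-k_{jj})*w .
\]
So \eqref{volt} gives $|\tilde w-w|\le C\eps(\tau_\eps\|y\|_F+\eps^3)$. The last integral in
\eqref{cost} is therefore at most
\[
Cm_\eps\eps^2(\tau_\eps\|y\|_F+\eps^3)
\le\tfrac12\|y\|_F^2+C\big(m_\eps^2\tau_\eps^2\eps^4+m_\eps\eps^5\big).
\]
Finally, $\nu_{z^\eps}-\nu_z$ and $\tilde\nu_{z^\eps}-\tilde\nu_z$ are uniformly
$O(\eps^2)$. We conclude that
\begin{equation}
\label{key}
\int(\tilde\nu_z-\nu_z)\,w\,dt\ge
-C\big(m_\eps^2\tau_\eps^2\eps^4+m_\eps\eps^5+\eps^6\big).
\end{equation}

\emph{Step 3: the limit.}
Divide \eqref{key} by $\eps^4$ and use \eqref{moments}. We get
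$\tilde\nu_z(0)\ge\nu_z(0)$. The set $\C$ is the same for both networks, so equality follows
by symmetry.

If the common value is zero, then $m_\eps=O(\eps)$ and the right side of \eqref{key} is
$O(\eps^6)$. The left side equals
$\frac95\eps^5(\tilde\nu_z'(0)-\nu_z'(0))+O(\eps^6)$. Hence
$\tilde\nu_z'(0)\ge\nu_z'(0)$, and equality again follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Put $\Delta=\tilde k-k$. We show that its $j$th column vanishes.

Fix $z\in\C$. If $u\in C_c^\infty$ and $u_j(0)=u_j'(0)=0$, then $z+su\in\C$ for small $|s|$.
By Lemma~\ref{gap}, the linear functional $u\mapsto\tilde\nu_u(0)-\nu_u(0)$ vanishes on all
such $u$. On $C_c^\infty$ it therefore equals $c_0u_j(0)+c_1u_j'(0)$ for some real constants
$c_0,c_1$. By \eqref{nu} it also equals
$(2\pi)^{-1}\int e_j^\top\hat\Delta^*F^{-1}\hat u\,d\omega$. Hence
\begin{equation}
\label{column}
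\hat\Delta(\omega)\,e_j=(c_0-\ii\omega c_1)\,F(\omega)\,e_j\quad\text{a.e.},
\end{equation}
and consequently
\begin{equation}
\label{local}
\tilde\nu_u-\nu_u=c_0u_j+c_1u_j'\qquad\text{for all }u\in\A .
\end{equation}

Let $\Gamma$ be the covariance function of $Z_j$. It is continuous and even, it tends to
zero at infinity, and $\Gamma(0)>0$. The $j$th entry of \eqref{column} reads
$\Delta_{jj}=c_0\Gamma-c_1\Gamma'$ in the sense of distributions. Since $\Delta$ is carried
by $[0,\infty)$,
\begin{equation}
\label{ode}
c_0\Gamma=c_1\Gamma'\qquad\text{on }(-\infty,0).
\end{equation}

Suppose that $c_1\ne0$. Then $\Gamma(t)=\Gamma(0)e^{-\gamma|t|}$ with $\gamma=c_0/c_1>0$,
and $\Delta_{jj}$ has density $2c_0\Gamma(0)e^{-\gamma t}$ on $(0,\infty)$. This is the
exceptional case of Section~\ref{S3}. For small $a>0$ put
\[
g(t)=a^{-1/2}\,t^3\,\psi(t/a),\qquad u=\Delta*\big((g'+\gamma g)e_j\big)\in\A .
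\]
The function $g$ is supported in $[-a,a]$ and satisfies
\[
|g(t)|\le a^{1/2}t^2,\qquad \|g\|_{C^2}=O(a^{1/2}),\qquad g'''(0)=6a^{-1/2}.
\]
We have $u_j=2c_0\Gamma(0)\,g$, and $|u_l|\le Ca^{1/2}\rho$ by \eqref{dom}. So, for small
$a$, $z+su\in\C$ for all $|s|\le1$.

On the other hand, \eqref{column} gives $Mu=c_1(\gamma^2g-g'')e_j$. By \eqref{nu},
\[
\nu_u(0)=6c_1a^{-1/2}+O(a^{1/2}).
\]
For small $a$ we can thus choose $|s|\le1$ so that $\zeta=z+su\in\C$ has $\nu_\zeta(0)=0$.
The second part of Lemma~\ref{gap} and \eqref{local} now give
\[
0=c_0\zeta_j'(0)+c_1\zeta_j''(0)=c_1\zeta_j''(0),
\]
which contradicts $\zeta_j''(0)>0$.

Therefore $c_1=0$. Letting $t\uparrow0$ in \eqref{ode} gives $c_0=0$, and then
$\Delta e_j=0$ by \eqref{column}. As $j$ was arbitrary, $k=\tilde k$ and $\eta=\tilde\eta$.
Finally $S=\hat\eta F\hat\eta^*=\tilde S$ by Lemma~\ref{sameF}.
\end{proof}

\section{Proof of Theorem \ref{main}(b)}
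\label{AC}

By part (a) the networks share $\eta$ and $S$. Put $d=\tilde\theta-\theta$. Fix
$b\in(0,\infty)^p$ and let $a=S(0)^{-1}\hat\eta(0)b\in\R^p$. We show that $a\cdot d\le0$.
By symmetry this gives $a\cdot d=0$ for an open set of vectors $a$, and so $d=0$.

\emph{Step 1: a long constant drive.}
Let $R$ be large and $T=R^2$. Constants below do not depend on $R$. Let $\varphi$ be a smooth
probability density supported in $[0,1]$, and put $\chi=\varphi*\mathbf 1_{[0,T]}$. Thus
$\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,T]$. Define $h=R\,\eta*(\chi b)$, and define
$h_0\in H_S$ by $\hat h_0=\hat{\mathbf 1}_{[2,T]}\,Sa$. Then
$\langle h_0,y\rangle_S=\int_2^Ta\cdot y\,dt$ for $y\in H_S$.

The Fourier transform of $h/R-h_0$ is
\[
\hat\chi\,(\hat\eta b-Sa)+(\hat\chi-\hat{\mathbf 1}_{[2,T]})\,Sa .
\]
Here $|\hat\chi|\le2|\hat\varphi|/|\omega|$, and $|\hat\eta b-Sa|\le C|\omega|$ by h5. Also
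$S$ is bounded and $\chi-\mathbf 1_{[2,T]}$ is bounded in $L^2$. Therefore
\begin{equation}
\label{close}
\|h/R-h_0\|_S\le C .
\end{equation}

Let $\tilde B$ be the set of $C^1$ paths with
\[
\int_0^T|x'|\,dt\le C_0T,\qquad \Big|\int_2^Ta\cdot x\,dt\Big|\le C_0\sqrt T .
\]
Its probability exceeds $3/4$ for a large constant $C_0$, by Markov's inequality and the
boundedness of $S$. Let $B$ be the set of pairs $(x,n_{\le0})$ such that $x\in\tilde B$ and
\[
\xi=x-\theta-\eta*n_{\le0}
\]
is Lipschitz on $[0,T]$ with $|\xi|+|\xi'|\le\sqrt R$ a.e.\ there. The supremum of
$|X|+|X'|$ over a unit interval has Gaussian tails, so its supremum over $[0,T]$ is
$O(\sqrt{\log R})$ in probability. By h4 and h5, $\eta*N_{\le0}$ and its derivative have
integrable suprema over $[0,\infty)$. Hence $B$ has probability greater than $1/2$ for large
$R$. Apply Lemma~\ref{transfer} with $t_0=0$ to obtain $n,x,\tilde x,\tilde h$.

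\emph{Step 2: the spikes are dense.}
Let $W=\theta-v\ge0$, where $v$ is the potential of the first network. The function
$Y=\eta*(n_{>0}-R\chi b)$ vanishes for $t\le0$ and equals $W+\xi$ for $t\ge0$. Applying
\eqref{D}, we find that between the spikes of neuron $j$
\[
W_j'=-R\chi b_j-\xi_j'-(k*Y)_j .
\]
At those spikes $W_j$ is set to $1$. Write $W^*(t)=\max_j\sup_{[0,t]}W_j$. The last two terms
above are bounded by $C(\sqrt R+W^*(t))$, and $W^*(0)\le\sqrt R$. By Gronwall's lemma,
$W^*(1)\le C_1\sqrt R$ for a constant $C_1\ge1$.

On $[1,T]$, as long as $W^*\le2C_1\sqrt R$, each $W_j$ decreases between its spikes at speed
at least $Rb_j/2$. So $W^*$ never exceeds $C_1\sqrt R$ on $[1,T]$. Every neuron $j$ therefore
fires in $[1,2]$, and from then until time $T$ it is never silent for longer than $2/(Rb_j)$.

\emph{Step 3: comparison of costs.}
Put $y=\tilde h-h$ and $f=\tilde x-x+y-d$. By \eqref{rule} for both networks, $f_j$ vanishes
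at each spike of neuron $j$. By h5, $\|y'\|_{L^2}\le C\|y\|_S$. Step 2 then gives
\[
\int_2^T|f|\,dt\le\frac CR\int_1^T|f'|\,dt
\le\frac CR\big(T+\sqrt T\,\|y\|_S\big)=C\,(R+\|y\|_S).
\]
Since $x,\tilde x\in\tilde B$, it follows that
\[
(T-2)\,a\cdot d\le\langle h_0,y\rangle_S+C\,(R+\|y\|_S).
\]
On the other hand, $\|h+y\|_S\le\|h\|_S$ and \eqref{close} imply
\[
\langle h_0,y\rangle_S\le C\|y\|_S-\frac{\|y\|_S^2}{2R}.
\]
Combining these bounds and maximizing over $\|y\|_S$, we get $(R^2-2)\,a\cdot d\le CR$.
Letting $R\to\infty$ yields $a\cdot d\le0$.\qed

\section{Proof of Theorem \ref{cons}}
\label{AD}

We first show that the model is closed under limits.

\begin{lemma}
\label{closed}
Let $(X^m,N^m)$ be stationary networks obeying \eqref{rule}, with bounded firing rates and
with parameters $\vartheta^m\to\vartheta^\infty$ in $\Theta$. Then a subsequence converges
in law to a stationary pair $(X,N)$ with finite rates which obeys \eqref{model} and
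\eqref{rule} with parameter $\vartheta^\infty$. This pair satisfies \eqref{causal} for
$h\in\A$.
\end{lemma}

\begin{proof}
The variances of $X^m$ and of its derivative are bounded, and so are the mean counts. Hence
the laws are tight. Pass to a subsequence and to almost surely convergent versions. The limit
is stationary, $X$ is Gaussian with spectral density $S^\infty$, and the rates are finite by
Fatou's lemma. In particular, a fixed time $t_0$ is a.s.\ not a spike time.

For $t\ge t_0$ consider the continuous function $U^m(t)=V^m(t)+N^m(t_0,t]$. The kernels
converge in $W^{1,1}(0,\infty)$, hence also uniformly. The contribution of remote spikes to
$U^m$ on a bounded interval is therefore small in mean, uniformly in $m$. It follows that,
along a further subsequence, $U^m$ converges a.s.\ locally uniformly to
$U=V+N(t_0,\cdot]$.

The firing rule says that $U^m_j(t)\le\theta^m_j+N^m_j(t_0,t]$ for all $t\ge t_0$, and that
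$U^m_j(t)=\theta^m_j+N^m_j(t_0,t)$ at each spike. So $U^m_j$ rises by one between consecutive
spikes. By equicontinuity, these spikes cannot merge in the limit. Thus $N_j$ is simple and
both relations pass to the limit. Since $t_0$ is arbitrary, \eqref{rule} holds.

Finally let $h\in\A$ vanish on $(-\infty,t_0]$. The common bound in h3 and dominated
convergence give $\|h\|_{S^m}\to\|h\|_{S^\infty}$. Any joint limit $G$ of the variables
$G^m_h$ is jointly Gaussian with $X$, has covariance $h$ with $X$, and has variance
$\|h\|_{S^\infty}^2$. Hence $G=G_h$. The variables $\exp G_h^m$ are uniformly integrable. So
\eqref{causal}, tested on bounded continuous functions, passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
Condition on the $\sigma$-field $\mathcal I$ of shift invariant events of $N$. Under almost
every conditional law, $(X,N)$ is stationary and obeys \eqref{rule}, and $N$ is ergodic with
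finite rates. A stationary Gaussian process with a spectral density is ergodic, so the
conditioning does not change the law of $X$. Each event of $\mathcal I$ agrees a.s.\ with an
event determined by $N_{\le0}$. So the conditional independence in h4 is preserved for $t=0$,
and by stationarity for all $t$. We may therefore assume that $N$ is ergodic, with law $Q$
and total rate $\lambda$.

By the ergodic theorem, $(\hat Q_T,\hat\lambda_T)\to(Q,\lambda)$ a.s. Since
$(\vartheta,Q,\lambda)\in\mathcal G$, the infimum of \eqref{contrast} tends to zero. The
selected pairs $(Q_m,\lambda_m)$ therefore converge to $(Q,\lambda)$.

Let $\vartheta^\infty$ be a limit point of $\hat\vartheta_T$. Lemma~\ref{closed} provides a
pair with parameter $\vartheta^\infty$ and spike train law $Q$. It has finite rates and
satisfies \eqref{causal} for $h\in\A$, which is all that the proof of Theorem~\ref{main}
uses of h4. Hence $\vartheta^\infty=\vartheta$. The compactness of $\Theta$ completes the
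proof.
\end{proof}

\begin{nb}
\label{exist}
Under h1--h3, a stationary network exists whenever all entries of $\eta$ are non negative.
To see this, start the dynamics without earlier spikes at a time $t_m$ which is uniform on
$[-2m,-m]$ and independent of $X$. Lower the input on $[t_m,t_m+1]$ by a linear function of
time which depends only on $X(t_m)$ and vanishes at $t_m+1$, so that the potentials start
below threshold.

Choose $\eps$ with $\eta_{jj}\ge1/2$ on $[0,\eps]$ for all $j$. The firing rule at the last
spike of neuron $j$ in an interval $J$ of length $\eps$ gives
\[
N_j(J)\le1+2\max_J\,(X_j-\theta_j)^+ .
\]
So the mean counts are bounded uniformly in $m$. The laws are asymptotically shift invariant,
and the proof of Lemma~\ref{closed} yields a stationary limit obeying \eqref{rule}. As $S$ is
now fixed, \eqref{causal} passes to the limit for every $h\in H_S$ that vanishes up to $t_0$.
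This makes the Gaussian variables orthogonal to $X_{\le t_0}$ independent of
$(X_{\le t_0},N_{\le t_0})$, which gives h4.
\end{nb}

\begin{thebibliography}{99}
\small

\bibitem[Benedetto et al.(2015)]{BPS}
Benedetto, E., Polito, F., and Sacerdote, L. (2015). On firing rate estimation for dependent
interspike intervals. \emph{Neural Comput.} 27, 699--724. arXiv:1306.2193.

\bibitem[Benedetto and Sacerdote(2013)]{BenSac}
Benedetto, E., and Sacerdote, L. (2013). On dependency properties of the ISIs generated by a
two-compartmental neuronal model. \emph{Biol. Cybern.} 107, 95--106.

\bibitem[Bogachev(1998)]{Bogachev}
Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

\bibitem[Borell(1975)]{Borell}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30, 207--216.

\bibitem[Chamberlain(1986)]{Chamberlain}
Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring.
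\emph{J. Econometrics} 32, 189--218.

\bibitem[Gerstner and Kistler(2002)]{Gerstner}
Gerstner, W., and Kistler, W. M. (2002). \emph{Spiking Neuron Models}. Cambridge University
Press.

\bibitem[Gripenberg et al.(1990)]{GLS}
Gripenberg, G., Londen, S.-O., and Staffans, O. (1990). \emph{Volterra Integral and
Functional Equations}. Cambridge University Press.

\bibitem[Hawkes(1971)]{Hawkes}
Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes.
\emph{Biometrika} 58, 83--90.

\bibitem[Kulkarni and Paninski(2007)]{Kulkarni}
Kulkarni, J. E., and Paninski, L. (2007). Common-input models for multiple neural
spike-train data. \emph{Network} 18, 375--407.

\bibitem[Ladenbauer et al.(2019)]{Ladenbauer}
Ladenbauer, J., McKenzie, S., English, D. F., Hagens, O., and Ostojic, S. (2019). Inferring
and validating mechanistic models of neural microcircuits based on spike-train data.
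\emph{Nat. Commun.} 10, 4933.

\bibitem[Lansky and Rodriguez(1999)]{Lansky}
Lansky, P., and Rodriguez, R. (1999). Two-compartment stochastic model of a neuron.
\emph{Physica D} 132, 267--286.

\bibitem[Lindner(2022)]{Lindner}
Lindner, B. (2022). Fluctuation-dissipation relations for spiking neurons.
\emph{Phys. Rev. Lett.} 129, 198101.

\bibitem[Mavroeidis(2021)]{Mavroeidis}
Mavroeidis, S. (2021). Identification at the zero lower bound.
\emph{Econometrica} 89, 2855--2885.

\bibitem[Nykamp(2002)]{Nykamp}
Nykamp, D. Q. (2002). Reconstructing stimulus-driven neural networks from spike times.
\emph{Adv. Neural Inf. Process. Syst.} 15, 325--332.

\bibitem[Perkel et al.(1967)]{Perkel}
Perkel, D. H., Gerstein, G. L., and Moore, G. P. (1967). Neuronal spike trains and
stochastic point processes II. \emph{Biophys. J.} 7, 419--440.

\bibitem[Petrillo(2026)]{Petrillo}
Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

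\bibitem[Platkiewicz et al.(2019)]{Platkiewicz}
Platkiewicz, J., Saccomano, Z., McKenzie, S., English, D., and Amarasingham, A. (2019).
Monosynaptic inference via finely-timed spikes. arXiv:1909.08553.

\bibitem[Ramlow and Lindner(2021)]{Ramlow}
Ramlow, L., and Lindner, B. (2021). Interspike interval correlations in neuron models with
adaptation and correlated noise. \emph{PLoS Comput. Biol.} 17, e1009261.

\bibitem[Rauch et al.(2003)]{Rauch}
Rauch, A., La Camera, G., L\"uscher, H.-R., Senn, W., and Fusi, S. (2003). Neocortical
pyramidal cells respond as integrate-and-fire neurons to in vivo-like input currents.
\emph{J. Neurophysiol.} 90, 1598--1612.

\bibitem[Schwalger et al.(2015)]{SDL}
Schwalger, T., Droste, F., and Lindner, B. (2015). Statistical structure of neural spiking
under non-Poissonian or other non-white stimulation. \emph{J. Comput. Neurosci.} 39, 29--51.

\bibitem[Schwalger and Lindner(2013)]{SL}
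Schwalger, T., and Lindner, B. (2013). Patterns of interval correlations in neural
oscillators with adaptation. arXiv:1303.1018.

\bibitem[Skorokhod(1961)]{Skorokhod}
Skorokhod, A. V. (1961). Stochastic equations for diffusion processes in a bounded region.
\emph{Theory Probab. Appl.} 6, 264--274.

\bibitem[Vilela and Lindner(2009)]{Vilela}
Vilela, R. D., and Lindner, B. (2009). Are the input parameters of white-noise-driven
integrate-and-fire neurons uniquely determined by rate and CV? arXiv:0912.2366.

\bibitem[Wolfowitz(1957)]{Wolfowitz}
Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28, 75--88.

\end{thebibliography}

\end{document}
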